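# Telescoping Twice: A Short Proof of No Weighted-Regret for Bandits with Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose a player learns the cost of her round-$t$ action only $d_t$ rounds later, and an adversary controls both costs and delays. Bistritz, Zhou, Chen, Bambos and Blanchet (2022) bounded the regret of FKM and EXP3 in this model when the horizon $T$ and the total delay $D$ are unknown. They also showed that both algorithms have no weighted-regret, and hence approximate equilibria, even for $d_t=O(t\log t)$. We give a short proof of these results. For each algorithm we sum a single one-step inequality twice: over the whole run, and over the time a sample spends in transit. The same computation serves oblivious and adaptive adversaries, and its bounds are no larger than the original ones. For the unchanged FKM iteration in $n$ dimensions, it replaces the regret $O(nT^{3/4}+\sqrt n\,T^{1/3}D^{1/3})$ by $O(\sqrt n\,T^{3/4}+\sqrt D)$. As a result, the ordinary doubling trick suffices in place of a two-dimensional one.

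## 1. Introduction

Picture an agent who must keep acting while the outcomes of her earlier actions are still on their way. By the time a cost reaches her, other feedback has moved her algorithm away from the state that produced the action. A regret analysis must therefore bound two things: the regret of the sequence of updates, and the movement of the state while each sample is in transit.

The point of this paper is that one inequality does both. The usual one-step inequality of gradient descent or exponential weights holds for every comparator and can be summed over any interval. Summed over the whole run against the best action, it bounds the regret of the updates. Summed over a sample's time in transit, against the point or arm that generated the sample, it bounds the movement. It then remains to count the pairs of samples that are in transit together.

### 1.1 Previous Work

The results we reprove are due to Bistritz et al. (2022), henceforth BZCBB. We use the numbering of their arXiv version. Their EXP3 analysis needs an inductive upper bound on ratios of probabilities, a smoothness lemma for the softmax, and a concentration inequality whose tails are then integrated. Their FKM analysis bounds the movement by a sum of step lengths. This produces a mixed term $T^{1/3}D^{1/3}$, and their doubling trick has two indices and three kinds of super-epochs.

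The simplest earlier analysis of delayed EXP3 that we know is by György and Joulani (2021). They compare with an iterate that has already seen the current cost, so only a lower bound on a ratio of probabilities is needed. We use their idea. Their iterate belongs to an auxiliary run without delays, whose regret is imported from a general theorem. Ours is the algorithm's own state, and both bounds come from one inequality. For a constant step-size and an oblivious adversary, this saving is modest. They do not treat weighted-regret or adaptive adversaries, which the application to games requires.

For convex costs, Wan et al. (2024) obtained the delay term $\sqrt{T\max_t d_t}$ using blocking and follow-the-regularized-leader (FTRL). The rate $\sqrt n\,T^{3/4}+\sqrt D$ is due to Ryabchenko, Attias and Roy (2026). They prove it for proximal FTRL against an oblivious adversary, through a continuous-time model and a reduction to online linear optimization with movement penalties. Here it follows for plain projected descent from a scalar recursion.

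Several other ideas are borrowed. Analysis in order of arrival goes back to Quanrud and Khashabi (2015) and Joulani et al. (2016). An earlier iterate serves as the comparator in last-iterate analyses such as that of Shamir and Zhang (2013). Arjevani et al. (2020) showed, for unconstrained quadratics, that delay need not amplify gradient noise. Our exponential moment bound is a simple case of the argument of Neu (2015). The counting in Lemma 2 sharpens Lemma 8 and the proof of Corollary 1 in BZCBB. Section 3 is the classical passage from regret to equilibrium, with weights.

### 1.2 Outline

Section 2 gives the model, the main theorem and the bookkeeping for delays. Section 3 treats games, and Section 4 the doubling trick. Sections 5 and 6 analyze FKM and EXP3. The only result we import from online learning is the gradient identity of Flaxman et al. (2005).

## 2. Problem Formulation

In round $t=1,\dots,T$ the player takes an action $a_t\in\mathcal K$ and pays $l_t(a_t)\in[0,1]$. This cost with its timestamp is *sample $t$*. It arrives at the start of round $t+d_t$, where the integers $d_t\ge1$ are fixed in advance. An *oblivious* adversary also fixes the functions $l_t$ in advance. An *adaptive* adversary may choose $l_t$ as a function of $a_1,\dots,a_{t-1}$. Any private randomness of the adversary is handled by conditioning on it.

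Both algorithms maintain a state. In round $t$ they draw $a_t$ from the current state, using an independent random seed $\xi_t$. They then apply the newly arrived samples one at a time, oldest first. We write $\mathbb E_t$ for expectation given $\xi_1,\dots,\xi_{t-1}$. These seeds determine $l_t$ and the state from which $a_t$ is drawn.

The step-sizes $\eta_t$ are deterministic, positive and non-increasing. Define the weighted-regret and the total weight by
$$W_T=\max_{a\in\mathcal K}\sum_{t=1}^T\eta_t\big(l_t(a_t)-l_t(a)\big),\qquad H_T=\sum_{t=1}^T\eta_t .$$
The regret $R_T$ is the same maximum with unit weights. An algorithm has *no weighted-regret* if $\limsup_T\mathbb EW_T/H_T\le0$ against adaptive adversaries. (BZCBB write this as a limit equal to zero. Regret can be negative, and the upper bound is what they prove and use.)

Let $\mathcal M=\{t\le T:t+d_t>T\}$ be the set of missing samples. Let $\mathcal U$ be the set of samples applied by round $T$, which is always deterministic. Put
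$$S=\sum_{t\in\mathcal U}\eta_t^2,\qquad Q=\sum_{t\in\mathcal U}\eta_t^2d_t\ \ge S,\qquad m=\sum_{t\le T,\ t\notin\mathcal U}\eta_t ,$$
$$D=D_T=\sum_{t=1}^T\min\{d_t,T-t+1\},\qquad D'=\sum_{t\le T,\ t\notin\mathcal M}d_t\ \le D .$$
Rounds outside $\mathcal U$ contribute at most $m$ to $W_T$.

### 2.1 Results and Contribution

FKM applies to convex $L$-Lipschitz costs on a convex body $\mathcal K\subset\mathbb R^n$ of diameter $|\mathcal K|$, and has a sampling radius $\delta$. EXP3 applies to $K\ge2$ arms. The algorithms are specified in Sections 5 and 6.

**Theorem 1 (Main Theorem).**

1. *Against an oblivious adversary, with $T$ and $D$ unknown, FKM with doubling has $\mathbb ER_T=O\big((1+L)|\mathcal K|(\sqrt n\,T^{3/4}+\sqrt D)\big)$, and EXP3 with doubling has $\mathbb ER_T=O\big(\sqrt{(KT+D)\log K}\big)$.*
2. *Suppose $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2d_t<\infty$. Then EXP3 with exploration parameters $\gamma_t=\eta_t$ has no weighted-regret. So does FKM, provided $\delta_T\to0$ and $\delta_T^2H_T\to\infty$.*
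3. *If all players of a game have no weighted-regret for common weights, the expected weighted distribution of play converges to the set of coarse correlated equilibria. In a convex-concave zero-sum game, the weighted average of play converges in $L^1$ to the set of Nash equilibria.*

Since $D\le T^2$, we have $\sqrt D\le T^{1/3}D^{1/3}$, so part 1 implies the rates of BZCBB. Part 2 drops their further assumption that $\eta_td_t$ has a finite limit. It covers $d_t=O(t\log t)$: take $\eta_t=1/(\tau\log\tau\log\log\tau)$ with $\tau=t+16$, and $\delta_T=\min\{1/2,H_T^{-1/3}\}$.

Parts 1 and 2 rest on two weighted-regret bounds, Lemmas 6 and 8. The table compares them with the originals, writing $G=n/\delta$. The FKM terms not shown are also no larger than the original ones. Hence every tuning in BZCBB keeps its guarantee.

| Bound on $\mathbb EW_T$ | BZCBB | This paper |
|---|---|---|
| FKM, oblivious (delay term) | $2LGQ$ | $\Lambda^2Q+\Lambda G\sqrt{SQ}$, with $\Lambda=\min\{L,G\}$ |
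| FKM, adaptive (delay term) | $2G^2Q$ | $G^2Q+G^2\sqrt{SQ}$ |
| EXP3, oblivious | $m+\log K+\frac{e^2}{2}KS+4Q$ | $m+\log K+KS+Q$ |
| EXP3, adaptive | $m+2+2\log K+(1+\frac{e^2}{2})KS+4e^2KQ$ | $m+2\log K+2KS+KQ$ |

We keep the update rules of BZCBB, but part 1 uses a simpler restart schedule than theirs. Their general doubling guarantee is not needed, and the Appendix recovers it for completeness.

The next lemma contains what the two analyses need to know about delays. For $t\in\mathcal U$, the *window* $J_t$ is the set of samples applied after $a_t$ is drawn and before sample $t$ is applied.

**Lemma 2 (Windows).**

1. $\sum_{t\in\mathcal U}\sum_{s\in J_t}\max\{\eta_s,\eta_t\}^2\le Q$.
2. $\big(\sum_{t\in\mathcal M}\eta_t\big)^2\le2\sum_{t\in\mathcal M}\eta_t^2\min\{d_t,T-t+1\}$. *In particular, $|\mathcal M|\le\sqrt{2D}$.*
3. *Against an oblivious adversary, no state reached before sample $s$ is applied depends on $\xi_s$.*

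*Proof.* (1) If $s\in J_t$, then $t\notin J_s$, and both actions are drawn before either sample is applied. So the later of the two rounds is among the $d_r$ rounds following the earlier round $r$. Charge the pair to $r$.

(2) Expand the square. Each $s\in\mathcal M$ has at most $T-s+1\le d_s$ partners $t\ge s$, and $\eta_s\eta_t\le\eta_s^2$ for each of them.

(3) Applying a sample $r\ne s$ uses only the current state, the earlier state from which $a_r$ was drawn, the seed $\xi_r$ and the fixed function $l_r$. Induct on the updates. ∎

## 3. Games with Delayed Bandit Feedback

In a repeated game, each player's opponents form a randomized adaptive adversary. The players may have different delays. This section proves part 3 of Theorem 1.

### 3.1 Coarse Correlated Equilibria

Let $N$ players have a compact metric action set $\mathcal A$ and continuous rewards $u_j:\mathcal A^N\to[0,1]$. Player $j$ faces the costs $1-u_j(\cdot,a_{-j,t})$ and has weighted-regret $W_T^j$. A distribution $\rho$ on $\mathcal A^N$ is a *coarse correlated equilibrium* (CCE) if
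$$\int\big(u_j(a,x_{-j})-u_j(x)\big)\,d\rho(x)\le0\qquad\text{for all } j \text{ and all } a\in\mathcal A. \tag{1}$$
Let $\rho_T$ put mass $\eta_t/H_T$ on the profile played in round $t$, for each $t\le T$.

**Theorem 3.** *If every player has no weighted-regret, then $\mathbb E\rho_T$ converges weakly to the set of CCE.*

*Proof.* For $\rho=\mathbb E\rho_T$, the integral in (1) is at most $\mathbb EW_T^j/H_T$. The integrand is continuous, so every weak limit point satisfies (1). The claim follows because the space of distributions on $\mathcal A^N$ is compact. ∎

### 3.2 Nash Equilibria of Zero-Sum Games

Let $\mathcal A\subset\mathbb R^n$ be convex and compact. Let $u:\mathcal A^2\to[0,1]$ be continuous, convex in the minimizer's action $y$, and concave in the maximizer's action $z$. Put $(\bar y_T,\bar z_T)=H_T^{-1}\sum_{t\le T}\eta_t(y_t,z_t)$. Finite games are included by viewing arms as vertices of a simplex.

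**Theorem 4.** *If both players have no weighted-regret, then $(\bar y_T,\bar z_T)$ converges in $L^1$ to the set $\mathcal N$ of Nash equilibria, and $u(\bar y_T,\bar z_T)$ converges in $L^1$ to the value of the game.*

*Proof.* The gap $\Gamma(y,z)=\max_{z'}u(y,z')-\min_{y'}u(y',z)$ is continuous, non-negative, and zero exactly on $\mathcal N$. Jensen's inequality gives $\Gamma(\bar y_T,\bar z_T)\le(W_T^1+W_T^2)/H_T$, so $\mathbb E\Gamma(\bar y_T,\bar z_T)\to0$.

By compactness, $\mathcal N$ is non-empty, and for each $\varepsilon>0$ there is a $C_\varepsilon$ with $\operatorname{dist}(\cdot,\mathcal N)\le\varepsilon+C_\varepsilon\Gamma$. This proves the first claim. For the second, both $u(y,z)$ and the value lie between the minimum and the maximum that define $\Gamma(y,z)$. ∎

## 4. Doubling Trick with One Index

The player knows $D_t$ at the start of round $t$, because $D_t-D_{t-1}=|\{s\le t:s+d_s>t\}|$. She can therefore double on the value of the regret bound itself.

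**Lemma 5.** *Let $B(T,D)>0$ be non-decreasing in both arguments. Suppose that, for every $b>0$, an algorithm $\mathrm{Alg}(b)$ has expected regret at most $Cb$ on all oblivious instances with $B(T,D)\le b$. Run a fresh copy of $\mathrm{Alg}(2^k)$ on the epoch $\{t:2^{k-1}<B(t,D_t)\le2^k\}$, ignoring samples from earlier epochs. Then $\mathbb ER_T\le4C\,B(T,D)$.*

*Proof.* The epochs are deterministic intervals. An epoch ending in round $\tau\le T$ is an instance with horizon at most $\tau$ and total delay at most $D_\tau$. So epoch $k$ has expected regret at most $C2^k$. Sum over the $k$ with $2^{k-1}<B(T,D)$. ∎

## 5. The FKM Algorithm under Delayed Feedback

Let $\mathcal K\subset\mathbb R^n$ be convex and compact and contain the unit ball. Let each $l_t$ be convex and $L$-Lipschitz. Fix $0<\delta<1$, and put $G=n/\delta$ and $\mathcal K_\delta=(1-\delta)\mathcal K$.

> **FKM with delays.** The state is a point $x\in\mathcal K_\delta$, initially $0$. In state $x_t$, play $a_t=x_t+\delta\xi_t$, with $\xi_t$ uniform on the unit sphere. To apply sample $s$, set $g_s=G\,l_s(a_s)\,\xi_s$ and replace $x$ by the Euclidean projection of $x-\eta_sg_s$ onto $\mathcal K_\delta$.

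Extend $l_t$ to a convex $L$-Lipschitz function on $\mathbb R^n$, and let $\hat l_t(x)$ be its average over the ball of radius $\delta$ around $x$. Lemma 2.1 of Flaxman et al. (2005), an application of the divergence theorem, states that $\nabla\hat l_t(x)$ is the average of $G\,l_t(x+\delta\xi)\,\xi$ over the unit sphere. Hence
$$\bar g_t:=\nabla\hat l_t(x_t)=\mathbb E_tg_t,\qquad\|g_t\|\le G,\qquad\|\bar g_t\|\le\min\{L,G\}.$$

**Lemma 6 (Weighted-Regret of FKM).** *Against an oblivious adversary, with $\Lambda=\min\{L,G\}$,*
$$\mathbb EW_T\le m+\frac{|\mathcal K|^2}{2}+(1+|\mathcal K|)L\delta\sum_{t\in\mathcal U}\eta_t+\frac{G^2S}{2}+\Lambda^2Q+\Lambda G\sqrt{SQ}.$$
*Against an adaptive adversary, the same bound holds with $\Lambda=G$ and the additional term $|\mathcal K|G\sqrt S$.*

*Proof.* Let $x_s^-$ and $x_s^+$ be the states just before and just after sample $s$ is applied. Projection does not increase distances, so for every $v\in\mathcal K_\delta$,
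$$\|x_s^+-v\|^2\le\|x_s^--v\|^2-2\eta_s\langle g_s,x_s^--v\rangle+\eta_s^2G^2. \tag{2}$$
Also, any two states $y,y'$ reached before sample $s$ is applied satisfy
$$\big|\mathbb E\langle g_s,y-y'\rangle\big|\le\Lambda\big(\mathbb E\|y-y'\|^2\big)^{1/2}. \tag{3}$$
For $\Lambda=G$, this is the Cauchy–Schwarz inequality. In the oblivious case, $y$, $y'$ and $x_s$ do not depend on $\xi_s$, by Lemma 2(3). Averaging over $\xi_s$ first then replaces $g_s$ by $\bar g_s$.

*Summing over the run.* Let $a^*$ attain the maximum in $W_T$, and put $v^*=(1-\delta)a^*$. Summing (2) over all updates gives
$$\sum_{t\in\mathcal U}\eta_t\langle g_t,x_t^--v^*\rangle\le\frac{|\mathcal K|^2}{2}+\frac{G^2S}{2}. \tag{4}$$

*Summing over a window.* Now take $v=x_t$, and let $r$ be the root mean square distance from the current state to $x_t$. It is zero when $a_t$ is drawn. By (2) and (3), applying a sample $s\in J_t$ changes $r^2$ to at most $(r+\Lambda\eta_s)^2+G^2\eta_s^2$. Since $(\alpha+\sqrt\beta)^2+\beta'\le(\alpha+\sqrt{\beta+\beta'})^2$ for non-negative $\alpha,\beta,\beta'$, induction gives
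$$\big(\mathbb E\|x_t^--x_t\|^2\big)^{1/2}\le\Lambda\sum_{s\in J_t}\eta_s+G\Big(\sum_{s\in J_t}\eta_s^2\Big)^{1/2}.$$
Multiply by $\Lambda\eta_t$ and sum over $t$. By (3), Cauchy–Schwarz and Lemma 2(1),
$$\mathbb E\sum_{t\in\mathcal U}\eta_t\langle g_t,x_t-x_t^-\rangle\le\Lambda^2Q+\Lambda G\sqrt{SQ}. \tag{5}$$

*Returning to the true costs.* This step does not involve the delays. The Lipschitz property and Jensen's inequality give $l_t(a_t)\le\hat l_t(x_t)+L\delta$. Next, $\hat l_t(v^*)$ is the average of $l_t(a^*+\delta(w-a^*))$ over $w$ in the unit ball, so $\hat l_t(v^*)\le l_t(a^*)+L\delta|\mathcal K|$. By convexity of $\hat l_t$,
$$l_t(a_t)-l_t(a^*)\le(1+|\mathcal K|)L\delta+\langle g_t,x_t-v^*\rangle+\langle\bar g_t-g_t,x_t-v^*\rangle .$$
Multiply by $\eta_t$, sum over $\mathcal U$ and take expectations. The middle terms are bounded by (4) plus (5).

The last terms contribute $\mathbb E\langle Y,v^*\rangle$, where $Y=\sum_{t\in\mathcal U}\eta_t(g_t-\bar g_t)$ is a sum of martingale differences. This is zero for an oblivious adversary, since $v^*$ is then deterministic. In general it is at most $|\mathcal K|(\mathbb E\|Y\|^2)^{1/2}\le|\mathcal K|G\sqrt S$. ∎

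### 5.1 Agnostic FKM

Both parameters can now be set from a single number $b$.

**Theorem 7.** *Let $b\ge\max\{\sqrt n\,T^{3/4},\sqrt{D'}\}$. With $\eta_t=\eta=|\mathcal K|/((1+L)b)$ and $\delta=\min\{1/2,(n^2/b)^{1/3}\}$, FKM satisfies $\mathbb ER_T\le|\mathcal M|+3(1+L)|\mathcal K|\,b$ against an oblivious adversary.*

*Proof.* From $b^4\ge n^2T^3$ we get $\delta T\le b$. If $\delta=1/2$, then $R_T\le T\le2b$. Otherwise $G^2T=\delta bT\le b^2$. Dividing Lemma 6 by $\eta$ gives
$$\mathbb ER_T\le|\mathcal M|+\frac{|\mathcal K|^2}{2\eta}+(1+|\mathcal K|)Lb+\eta(1+L)^2b^2.$$
Substitute $\eta$ and use $|\mathcal K|\ge2$. ∎

Since $D'\le D$ and $|\mathcal M|\le\sqrt{2D}$, Lemma 5 applies with $B=\max\{\sqrt n\,T^{3/4},\sqrt D\}$. This proves part 1 of Theorem 1 for FKM.

### 5.2 No Weighted-Regret for FKM

Let $V=\sum_{t\ge1}\eta_t^2d_t<\infty$. Then $S\le Q\le V$, and $m\le\sqrt{2V}$ by Lemma 2(2). The adaptive case of Lemma 6 gives
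$$\frac{\mathbb EW_T}{H_T}\le O\Big(\delta_T+\frac1{\delta_T^2H_T}\Big).$$
This proves part 2 of Theorem 1 for FKM.

## 6. The EXP3 Algorithm under Delayed Feedback

Let $\mathcal K=\{1,\dots,K\}$ and $\gamma_t\ge0$.

> **EXP3 with delays.** The state is a distribution $p$ on the arms, initially uniform. In state $p_t$, draw $a_t\sim p_t$. To apply sample $s$, set
> $$z_{s,i}=\frac{\eta_s\,l_s(i)\,\mathbf 1\{a_s=i\}}{p_{s,i}+\gamma_s},$$
> multiply each $p_i$ by $e^{-z_{s,i}}$, and normalize.

BZCBB also require $\eta_1\le e^{-2}/2$, and they discard samples whose delay exceeds $e^{-2}/\eta_t-1$. We need neither rule, but we allow both, since $\mathcal U$ may be any deterministic set of received samples. A sample that their rule discards satisfies
$$\eta_t\le e^2\eta_t^2(d_t+1)\le15\,\eta_t^2d_t. \tag{6}$$

**Lemma 8 (Weighted-Regret of EXP3).** *Against an oblivious adversary, with $\gamma_t=0$,*
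$$\mathbb EW_T\le m+\log K+KS+Q.$$
*Against an adaptive adversary, with $\gamma_t=\eta_t$,*
$$\mathbb EW_T\le m+2\log K+2KS+KQ.$$

*Proof.* Let $p_s^-$ and $p_s^+$ be the states just before and just after sample $s$ is applied. Then $p_{s,i}^+e^{z_{s,i}}=c\,p_{s,i}^-$ for a normalizer $c$. Summing over $i$ and using Jensen's inequality gives $\log c\ge\langle p_s^+,z_s\rangle$. So for every arm $i$,
$$\log p_{s,i}^+-\log p_{s,i}^-\ge\langle p_s^+,z_s\rangle-z_{s,i}. \tag{7}$$

*Summing over the run.* Let $i^*$ attain the maximum in $W_T$. Summing (7) over all updates gives
$$\sum_{t\in\mathcal U}\langle p_t^+,z_t\rangle\le\log K+\sum_{t\in\mathcal U}z_{t,i^*}. \tag{8}$$

*Summing over a window.* Now take $i=a_t$, sum (7) over $J_t\cup\{t\}$, and drop the non-negative inner products. With $Z_t=\sum_{s\in J_t\cup\{t\}}z_{s,a_t}$, this gives $p_{t,a_t}^+/p_{t,a_t}\ge e^{-Z_t}\ge1-Z_t$. Since $p_{t,a_t}z_{t,a_t}\le\eta_t$,
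$$\eta_tl_t(a_t)-\langle p_t^+,z_t\rangle=(\gamma_t+p_{t,a_t}-p_{t,a_t}^+)\,z_{t,a_t}\le\gamma_tz_{t,a_t}+\eta_tZ_t. \tag{9}$$

*Returning to the true costs.* Put $Y_i=\sum_{t\in\mathcal U}(z_{t,i}-\eta_tl_t(i))$. By (8) and (9),
$$W_T\le m+\log K+Y_{i^*}+\sum_{t\in\mathcal U}(\gamma_t+\eta_t)\,z_{t,a_t}+\sum_{t\in\mathcal U}\sum_{s\in J_t}\eta_t\,z_{s,a_t}. \tag{10}$$
For all $s,t$ and either adversary, $\mathbb Ez_{s,a_t}\le\sum_i\mathbb Ez_{s,i}\le K\eta_s$.

In the oblivious case $i^*$ is deterministic and $\gamma_t=0$, so $\mathbb EY_{i^*}=0$. For $s\in J_t$, neither $p_s$ nor $a_t$ depends on $\xi_s$, by Lemma 2(3). Averaging over $\xi_s$ first gives the better bound $\mathbb Ez_{s,a_t}\le\eta_s$.

In the adaptive case, put $y=\eta_tl_t(i)/p_{t,i}$. When $a_t=i$ we have $z_{t,i}\le y/(1+y)\le\log(1+y)$, and otherwise $z_{t,i}=0$. Hence $\mathbb E_te^{z_{t,i}}\le1+p_{t,i}y\le e^{\eta_tl_t(i)}$. The tower rule gives $\mathbb Ee^{Y_i}\le1$, so
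$$\mathbb EY_{i^*}\le\log\sum_i\mathbb Ee^{Y_i}\le\log K.$$

In both cases, take expectations in (10) and apply Lemma 2(1). ∎

### 6.1 Agnostic EXP3

**Theorem 9.** *Let $b\ge\sqrt{(KT+D')\log K}$. With $\eta_t=\eta=(\log K)/b$ and $\gamma_t=0$, EXP3 satisfies $\mathbb ER_T\le|\mathcal M|+2b$ against an oblivious adversary. The discarding rule adds at most $15b$.*

*Proof.* Dividing Lemma 8 by $\eta$ gives the bound $|\mathcal M|+(\log K)/\eta+\eta(KT+D')$. By (6), the rule discards at most $15\eta D'$ received samples. ∎

Since $D'\le D$ and $|\mathcal M|\le\sqrt{2D}$, Lemma 5 applies with $B=\sqrt{(KT+D)\log K}$. This proves part 1 of Theorem 1 for EXP3.

### 6.2 No Weighted-Regret for EXP3

With $V$ as in Section 5.2, we have $S\le Q\le V$. Lemma 2(2) and (6) give $m\le\sqrt{2V}+15V$, with or without the discarding rule. By Lemma 8, $\mathbb EW_T$ is at most a constant, while $H_T\to\infty$. This completes the proof of Theorem 1.

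## 7. Conclusions

For both FKM and EXP3, the inequality that bounds the regret without delays also bounds the cost of the delays. The two adversaries differ only in the expected cost of a pair of overlapping samples and in whether the best action is random. The proof needs no auxiliary run, upper bound on probability ratios, softmax smoothness, tail estimate or super-epochs. It also shows that the original FKM iteration attains the delay term $\sqrt D$, which matches the lower bound in Proposition 1 of BZCBB.

## References

- Y. Arjevani, O. Shamir and N. Srebro. A tight convergence analysis for stochastic gradient descent with delayed updates. *ALT*, 2020. arXiv:1806.10188.
- I. Bistritz, Z. Zhou, X. Chen, N. Bambos and J. Blanchet. No weighted-regret learning in adversarial bandits with delays. *JMLR* 23(139):1–43, 2022. arXiv:2103.04550.
- A. Flaxman, A. Kalai and H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. *SODA*, 2005.
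- A. György and P. Joulani. Adapting to delays and data in adversarial multi-armed bandits. *ICML*, 2021. arXiv:2010.06022.
- P. Joulani, A. György and C. Szepesvári. Delay-tolerant online convex optimization: unified analysis and adaptive-gradient algorithms. *AAAI*, 2016.
- G. Neu. Explore no more: improved high-probability regret bounds for non-stochastic bandits. *NeurIPS*, 2015.
- K. Quanrud and D. Khashabi. Online learning with adversarial delays. *NeurIPS*, 2015.
- A. Ryabchenko, I. Attias and D. M. Roy. A reduction from delayed to immediate feedback for online convex optimization with improved guarantees. arXiv:2602.02634, 2026.
- O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. *ICML*, 2013.
- Y. Wan, C. Yao, M. Song and L. Zhang. Improved regret for bandit convex optimization with delayed feedback. arXiv:2402.09152, 2024.

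## Appendix: Doubling for an Arbitrary Algorithm

Theorem 3 of BZCBB removes the knowledge of $T$ and $D$ from any regret bound of the form $k_1D^d+k_2T^c+k_3T^aD^b$. Such a sum is at most three times its largest term. The following condensed form of their argument is not used above.

**Proposition 10.** *Let $F(X,Y)$ be the maximum of finitely many monomials $kX^\alpha Y^\beta$, with $k>0$, $\alpha,\beta\ge0$ and $\alpha+\beta>0$. Suppose that for every $X,Y$, some tuning of an algorithm has expected regret at most $F(X,Y)$ whenever $T\le X$ and $D\le Y$. Then a restart schedule that knows neither $T$ nor $D$ has expected regret $O(F(T,D))$, with a constant depending only on the exponents.*

*Proof.* Pick one monomial, and add $kX^{\alpha+\beta}$ and $kY^{\alpha/2+\beta}$ to the list. This makes $F$ unbounded in each variable. It leaves $F(T,D)$ unchanged, because $T\le D\le T^2$.

At the start of an epoch, round $(t,D_t)$ up to powers of two $(x,y)$. Choose a coordinatewise maximal pair of powers of two $(X,Y)\ge(x,y)$ with $F(X,Y)=F(x,y)$. Run a fresh copy tuned for $(X,Y)$ while $t\le X$ and $D_t\le Y$. The epoch costs at most $F(x,y)$. Charge it to a monomial that attains this maximum.

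Distinct epochs have distinct pairs $(x,y)$. Epochs charged to a monomial in $x$ alone also have distinct $x$. Indeed, such an epoch has $X=x$. A later one with the same $x$ would start at some $y'>Y$ with $F(x,y')=F(x,y)$, contradicting maximality. The same holds for monomials in $y$ alone.

The charges to each monomial are therefore bounded by a single or double geometric series over $x<2T$ and $y<2D$. Its sum is $O(F(T,D))$. ∎

A constant term in the regret bound is paid once in each of the $O(\log T)$ epochs. The proof in BZCBB likewise incurs logarithms when exponents vanish.
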